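\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\def\EE{{\mathsf{E}}}
\def\PP{{\mathsf{P}}}
\def\LB{{\mathrm{LB}}}
\def\UB{{\mathrm{UB}}}
\def\Os{{\mathcal{O}^*}}
\def\core{{\mathrm{core}}}
\def\Th{{\mathrm{Th}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Upper Bounding the Performance of Finite LDPC Codes to Any Relative Accuracy for Erasure Probabilities Below $1/(d_c-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider iterative decoding on the binary erasure channel for any finite code with check degrees at most $d_c\geq3$. Wang, Kulkarni, and Poor gave an upper bound on the bit error rate (BER) that has the correct asymptotic order when an optimal leaf-finding module is supplied. We give an explicit deterministic search whose upper bound holds for every erasure probability $\epsilon$ and agrees with the BER through degree $t$. Its cost is at most $(e(d_c-1))^t$ times a polynomial. For fixed $\epsilon_0<1/(d_c-1)$ and all $\epsilon\leq\epsilon_0$, we bound both the BER and the frame error rate within a factor $1+\delta$. The time is polynomial in the code size and $1/\delta$, and singly exponential in the size of the smallest relevant stopping set. No assumption is made on girth or variable degrees. The value $1/(d_c-1)$ is sharp in the following sense: at any fixed rational $\epsilon$ between it and $1$, a deterministic polynomial-time bound within a constant factor, even for codes with a stopping set of constant size, would derandomize promise-BPP.
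\end{abstract}

\section{Introduction}

On a binary erasure channel (BEC), iterative decoding of a low-density parity-check (LDPC) code fails exactly when the erased bits contain a nonempty stopping set \cite{Di}. Finding the smallest such set is NP-hard \cite{KS}, and so is approximating its size \cite{MM}. It is therefore natural to allow an accurate performance bound a running time exponential in that size.

Following the projection algebra of \cite{YSB}, Wang, Kulkarni, and Poor \cite{WKP,WKP2} constructed a tree-based upper bound on the bit error rate (BER) of any fixed code. With an optimal leaf-finding module, their bound is within an unspecified code-dependent constant of the BER \cite[Theorem~1 and Corollary~1]{WKP}. Other searches for small stopping sets were developed in \cite{RY,HB}. Dumer, Kovalev, and Pryadko \cite{DKP} showed that the number of irreducible clusters of size $k$ grows at most like $(d_c-1)^k$, where $d_c$ is the maximum check degree. This gives union bounds that converge for erasure probabilities $\epsilon<1/(d_c-1)$. These methods yield the order and multiplicity of the error floor. To our knowledge, none guarantees a prescribed accuracy at a given $\epsilon$ in time polynomial in the inverse of that accuracy.

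In this paper we fix $d_c\geq3$ and put no other restriction on the Tanner graph. Theorem~\ref{thm:ber} replaces the leaf-finding module by two explicit rules, and bounds both the error and the running time. For $\epsilon$ bounded away from and below $1/(d_c-1)$, it reduces the unspecified constant to $1+\delta$. Theorem~\ref{thm:fer} does the same for the frame error rate (FER). Both results extend to maximum a posteriori (MAP) decoding. Theorem~\ref{thm:hard} shows that, for iterative decoding, enlarging this range of $\epsilon$ would derandomize promise-BPP. All guarantees are worst-case, and no experiments are reported.

\section{Boolean Expressions and Decision Trees}

Let the Tanner graph have variable nodes $[n]=\{1,\ldots,n\}$, and put $b=d_c-1\geq2$. Write $x_j=1$ if bit $j$ is erased, which happens independently with probability $\epsilon$, and let $X=\{j:x_j=1\}$.

A {\it stopping set} is a set of variables, possibly empty, in which no check has exactly one neighbor. Unions of stopping sets are stopping sets, so every set $Y$ contains a largest one, denoted by $\core(Y)$. The decoder leaves exactly $\core(X)$ erased \cite{Di}. The BER of bit $i$ and the FER are thus
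\[
p_i=\PP\{i\in\core(X)\},\qquad p_F=\PP\{\core(X)\neq\emptyset\}.
\]
Let $s_i$ be the size of the smallest stopping set containing $i$, and let $s=\min_i s_i$. Then $p_i\geq\epsilon^{s_i}$ and $p_F\geq\epsilon^s$. If the relevant stopping set does not exist, the error rate is zero. This case is detected by computing $\core([n])$, and we exclude it.

Even a complete list of irreducible stopping sets need not give an accurate union bound. For example, let bit $i$ lie in $r$ checks, each with $b$ further neighbors of degree one. Then $p_i=\epsilon(1-(1-\epsilon)^b)^r$, while the union bound is $\epsilon(b\epsilon)^r$. The order and multiplicity are correct, but at every fixed $\epsilon>0$ the ratio is exponential in $r$.

We instead partition the sample space, as in the composite approach of \cite{WKP}, and choose the partition by a decision tree. The tree queries the $x_j$ adaptively and never repeats a query. A node $\nu$ reached after $k$ ones and $z$ zeros has probability
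\[
w_\nu(\epsilon)=\epsilon^k(1-\epsilon)^z.
\]
Define
\[
K=\frac{b^b}{(b-1)^{b-1}}<eb,\qquad \phi=\phi(\epsilon)=K\epsilon(1-\epsilon)^{b-1}.
\]
The function $\phi$ increases strictly from $0$ to $1$ on $[0,1/b]$. Call $\nu$ {\it lean} if $k\geq1$ and $z\leq(b-1)(k-1)$. For a lean node and $\epsilon\leq1/b$,
\begin{align}
w_\nu(1/b)&\geq b^{-1}K^{-(k-1)}\geq K^{-k},\label{eq:mass}\\
\frac{w_\nu(\epsilon)}{w_\nu(1/b)}&\leq b\epsilon\,\phi^{k-1}\leq\phi^k.\label{eq:ratio}
\end{align}
Inequality (\ref{eq:mass}) follows from $K^{-1}=b^{-1}(1-1/b)^{b-1}$. For (\ref{eq:ratio}), put $\rho=(1-\epsilon)/(1-1/b)\geq1$. The ratio equals $(b\epsilon)^k\rho^z$, and $\phi=b\epsilon\rho^{b-1}$.

The notation $\Os$ hides factors polynomial in the size of the graph, in $t$, in $\log(1/\delta)$, and in the bit length of $\epsilon$. The parameters $b$ and $\epsilon_0$ are treated as constants.

\section{An Upper Bound Based on Local Peeling}

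The search maintains the set $Q$ of queried variables, a set $A\subseteq Q\cap X$ of {\it active} variables, and a set of {\it opened} checks. If $A$ is not a stopping set, a {\it step} applies the first of the following rules that is available. Ties are broken by index.

\subsection{Rule 1 -- Peeling}
\begin{quote}
If an opened check has exactly one neighbor in $A$, remove that neighbor from $A$.
\end{quote}

\subsection{Rule 2 -- Opening}
\begin{quote}
Otherwise, open a check with exactly one neighbor in $A$. Query its unqueried neighbors one at a time, and add the erased ones to $A$.
\end{quote}

\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{A decision tree for bit $i$.\label{alg}}
\begin{algorithmic}[1]
\STATE Query $x_i$. If $x_i=0$, output $0$ and stop.
\STATE Set $A=\{i\}$, with no check opened.
\WHILE{$i\in A$ and $A$ is not a stopping set}
\STATE Perform a step.
\ENDWHILE
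\STATE Output $1$ if $i\in A$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

Call a decision tree {\it paced} if it stops when its first answer is $0$, and makes its $m$-th subsequent query only after at least $m/b$ ones have been read. The first answer counts among these ones.

\begin{lemma}\label{lem:paced}
Algorithm~\ref{alg} outputs $1$ if and only if $i\in\core(X)$, and its decision tree is paced.
\end{lemma}

\begin{IEEEproof}
Each step opens a new check or permanently removes a variable, so the algorithm terminates. The set $Q\setminus A$ is always disjoint from $\core(X)$. Indeed, when Rule~1 removes $u$ through a check $c$, all other neighbors of $c$ are in $Q\setminus A$, so $u$ cannot be in the core. Output $0$ is therefore correct. Output $1$ is correct because $A$ is then an erased stopping set containing $i$.

Let $F$ be the subgraph induced by $A$ and the opened checks having a neighbor in $A$. We claim that, between steps:
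\begin{itemize}
\item[(I1)] $F$ is a forest, and each component has at most one check of degree one;
\item[(I2)] the number of opened checks equals the number of checks in $F$ plus the number of uses of Rule~1.
\end{itemize}
Both hold initially. Rule~2 is used only when $F$ has no check of degree one. It attaches one new check to one old variable. The newly active variables become leaves at that check, since all neighbors of previously opened checks had already been queried. Both invariants are preserved.

Suppose Rule~1 removes $u$ through $c$. By (I1), every other check in that component has degree at least two. Hence $c$ is the only check that leaves $F$, which gives (I2). The other checks whose degrees drop are neighbors of $u$, and they end up in distinct components. This gives (I1).

Now suppose Rule~2 is about to be used and $k$ ones have been read. If $F$ has $f$ checks, it has at least $2f$ and at most $|A|+f-1$ edges, so $f\leq|A|-1$. Rule~1 has been used at most $k-|A|$ times. By (I2), at most $k-1$ checks have been opened. Each opening costs at most $b$ queries, so every query in the present opening has index $m\leq bk$.
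\end{IEEEproof}

For an integer $t\geq0$, {\it trim} a tree by cutting every branch immediately after its $(t+1)$-st one. The nodes at which this happens are the {\it cut leaves}. Let $\pi_t$ be the probability that a Galton--Watson process with offspring law $\mathrm{Bin}(b,1/b)$ has more than $t$ individuals in total. The process is critical, so $\pi_t\to0$.

The next proof counts leaves through their probability at a reference parameter, a device used for lattice animals in \cite{Kesten}.

\begin{lemma}\label{lem:trim}
A trimmed paced tree has at most $K^t+1$ leaves. The total probability $\Delta_t(\epsilon)$ of its cut leaves is at most $K^t\epsilon^{t+1}$ for all $\epsilon\in[0,1]$, and at most $\epsilon\phi^t\pi_t$ for $\epsilon\leq1/b$.
\end{lemma}

\begin{IEEEproof}
A cut leaf follows at most $bt$ queries after the first, of which $t$ returned one. It is thus lean with $k=t+1$, and $w_\nu(1/b)\geq K^{-t}/b$ by (\ref{eq:mass}). Any other leaf with first answer $1$ has $k\leq t$ and $z\leq(b-1)k+1$. Hence it also satisfies
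\[
w_\nu(1/b)\geq K^{-k}(1-1/b)\geq K^{-t}/b.
\]
At $\epsilon=1/b$, the leaves with first answer $1$ have total probability $1/b$. There are therefore at most $K^t$ of them. Each cut leaf has probability at most $\epsilon^{t+1}$, which proves the first bound on $\Delta_t$.

Next take $\epsilon=1/b$ and condition on the first answer being $1$. Let $\xi_1,\xi_2,\ldots$ be the subsequent answers, extended by independent bits after the tree stops. They are i.i.d.\ Bernoulli$(1/b)$. Thus
\[
\tau=\min\{j\geq1:1+\xi_1+\cdots+\xi_{bj}=j\}
\]
is distributed as the total size of the Galton--Watson process. A paced tree cannot make query number $b\tau+1$, so it reads at most $\tau$ ones. Hence $\Delta_t(1/b)\leq\pi_t/b$. Applying (\ref{eq:ratio}) to each cut leaf finishes the proof.
\end{IEEEproof}

Trim the tree of Algorithm~\ref{alg}. Let $\LB_{i,t}$ be the total probability of the uncut leaves with output $1$, and put $\UB_{i,t}=\LB_{i,t}+\Delta_t$. The upper bound is nonincreasing in $t$. A depth-first traversal takes polynomial time per leaf, so the two lemmas prove the following.

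\begin{theorem}[The BER Bound]\label{thm:ber}
For any Tanner graph with check degrees at most $b+1$, the polynomials $\LB_{i,t}$ and $\UB_{i,t}$ can be computed deterministically in time $\Os(K^t)$. For all $\epsilon\in[0,1]$,
\[
\LB_{i,t}\leq p_i\leq\UB_{i,t}\leq\LB_{i,t}+K^t\epsilon^{t+1}.
\]
For $\epsilon\leq1/b$, moreover,
\[
\UB_{i,t}-\LB_{i,t}\leq\epsilon\,\phi(\epsilon)^t\pi_t.
\]
\end{theorem}

\section{Performance and Related Topics}

\subsection{The Tightness of $\UB_{i,t}$}

The least $t$ for which $\LB_{i,t}$ is nonzero is $s_i$. Indeed, an uncut leaf with output $1$ exhibits a stopping set of size at most $t$ containing $i$. Conversely, erasing exactly such a set leads to such a leaf. So $s_i$ need not be known in advance.

\begin{corollary}[Tightness to Every Order]\label{cor:order}
The coefficients of $\UB_{i,t}$ and $p_i$ agree through degree $t$. If $t\geq s_i-1$, then $\UB_{i,t}\leq K^{s_i-1}p_i$ for all $\epsilon\in[0,1]$.
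\end{corollary}

\begin{IEEEproof}
The difference of the two polynomials is $\mathcal O(\epsilon^{t+1})$. Also, $\LB_{i,s_i-1}=0$, so $\UB_{i,s_i-1}\leq K^{s_i-1}\epsilon^{s_i}$.
\end{IEEEproof}

Thus $t=s_i-1$ already gives the guarantee of \cite[Corollary~1]{WKP}, with an explicit constant and running time. Larger $t$ brings the constant down to $1+\delta$ when $\epsilon<1/b$. For fixed $\epsilon_0\in(0,1/b)$, put
\[
\phi_0=\phi(\epsilon_0),\qquad \alpha=\frac{\ln K}{\ln(1/\phi_0)}.
\]
Note that $\alpha\to0$ as $\epsilon_0\to0$.

\begin{corollary}[Any Relative Accuracy]\label{cor:rel}
For $\delta\in(0,1)$, one can compute in time $\Os(K^{(1+\alpha)s_i}\delta^{-\alpha})$ a pair of bounds with $\UB_{i,t}-\LB_{i,t}\leq\delta p_i$ simultaneously for all $\epsilon\in[0,\epsilon_0]$.
\end{corollary}

\begin{IEEEproof}
Take $t=s_i-1+\lceil\ln(K^{s_i-1}/\delta)/\ln(1/\phi_0)\rceil$. Since $\phi\leq\min(K\epsilon,\phi_0)$,
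\[
\epsilon\phi^t\leq\epsilon^{s_i}K^{s_i-1}\phi_0^{t-s_i+1}\leq\delta\epsilon^{s_i}\leq\delta p_i.
\]
Finally, $K^t\leq K^{s_i}(K^{s_i-1}/\delta)^\alpha$.
\end{IEEEproof}

\subsection{BER vs.\ FER}

In \cite{WKP}, the FER is reduced to a BER by adding a check of degree $n+1$. That would destroy our degree bound, so a different argument is needed.

\begin{theorem}[The FER Bound]\label{thm:fer}
For any Tanner graph with check degrees at most $b+1$, one can deterministically compute in time $\Os(K^t)$ rational functions $\LB_{F,t}$ and $\UB_{F,t}$ such that, for all $\epsilon\in[0,1/b)$,
\[
\LB_{F,t}\leq p_F\leq\UB_{F,t}\leq\LB_{F,t}+n\phi^{t+1}.
\]
For $\delta\in(0,1)$, a gap of at most $\delta p_F$ on all of $[0,\epsilon_0]$ is obtained in time $\Os(K^{(1+\alpha)s}(n/\delta)^\alpha)$.
\end{theorem}

We use a recursion of the kind familiar from polymer models and Shearer's bound; see \cite{SS}. Deriving an algorithm from slack in such a recursion is an idea used in \cite{HSV}. Here the terms are leaves of a decision tree, and the slack comes from comparing $\epsilon$ with $1/b$.

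For $U\subseteq[n]$, let $Z(U)=\PP\{\core(X\cap U)=\emptyset\}$. For $v\in U$, define the following decision tree on the Tanner graph with the variables outside $U$ deleted. Run Algorithm~\ref{alg} for $v$, and reject if it outputs $0$. Otherwise delete $v$ from $A$, and perform further steps until $A$ is a stopping set. Accept if and only if $A=\emptyset$.

Let $\mathcal L(U,v)$ be the set of accepting leaves. At such a leaf $\ell$, let $Q_\ell$ be the queried set and $k_\ell$ the number of ones.

\begin{lemma}\label{lem:rec}
This tree is paced, its accepting leaves are lean, and
\begin{equation}\label{eq:rec}
Z(U\setminus\{v\})=Z(U)+\sum_{\ell\in\mathcal L(U,v)}w_\ell\,Z(U\setminus Q_\ell).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Just before $v$ is deleted, $F$ has no check of degree one. The deletion therefore removes no check from $F$, and the checks whose degrees drop end up in distinct components. So (I1) and (I2) persist, and the proof of Lemma~\ref{lem:paced} shows that the tree is paced. At an accepting leaf, $F$ is empty and Rule~1 has been used $k_\ell-1$ times. By (I2), exactly $k_\ell-1$ checks were opened. Hence $|Q_\ell|\leq1+b(k_\ell-1)$, and $\ell$ is lean.

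Put $Y=X\cap U$ and $Y'=Y\setminus\{v\}$. The difference $Z(U\setminus\{v\})-Z(U)$ is the probability of the event
\[
\mathcal D=\{\core(Y)\neq\emptyset,\ \core(Y')=\emptyset\}.
\]
If Algorithm~\ref{alg} outputs $0$, the two cores coincide. If the tree rejects later, $A$ is a nonempty stopping set in $Y'$. In both cases $\mathcal D$ fails.

After $v$ is deleted, $Q\setminus A$ stays disjoint from $\core(Y')$, by the argument of Lemma~\ref{lem:paced}. At an accepting leaf we therefore have $\core(Y)\neq\emptyset$ and $\core(Y')=\core(Y\setminus Q_\ell)$. Reaching $\ell$ is independent of the variables outside $Q_\ell$. Thus $\PP\{\mathcal D\mid\ell\}=Z(U\setminus Q_\ell)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fer}]
Put $G_j=Z([j-1])/Z([j])$, so that
\[
1-p_F=\prod_{j=1}^nG_j^{-1}.
\]
Since $Z([j])\geq(1-\epsilon)Z([j-1])$, we have $G_j\leq2$ at $\epsilon=1/b$.

{\it Expansion.} Fix $j$, and write $G(W)=Z(W)/Z([j])$ for $W\subseteq[j]$. Then $1\leq G(W)\leq1/Z([j])$. For $W\neq[j]$, let $v$ be the least element of $[j]\setminus W$. By (\ref{eq:rec}),
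\begin{equation}\label{eq:G}
G(W)=G(W\cup\{v\})+\!\!\sum_{\ell\in\mathcal L(W\cup\{v\},v)}\!\!w_\ell\,G(W\setminus Q_\ell).
\end{equation}
A {\it walk} starts at $[j-1]$ and moves according to the terms of (\ref{eq:G}). A move to $W\cup\{v\}$ has weight $1$ and order $0$. A move labeled by $\ell$ has weight $w_\ell$ and order $k_\ell\geq1$. Weights multiply and orders add along a walk. A walk is {\it complete} if it reaches $[j]$, where it stops.

A move labeled by $\ell$ removes at most $b(k_\ell-1)$ elements, and each move of order zero adds one. So a walk of order $r$ has at most $1+br$ moves. The set of walks does not depend on $\epsilon$. By (\ref{eq:mass}) and (\ref{eq:ratio}), the weight $w$ of a walk of order $r$ satisfies
\begin{equation}\label{eq:walk}
w(1/b)\geq K^{-r},\qquad w(\epsilon)\leq\phi^r w(1/b).
\end{equation}

{\it Convergence.} Let $g_{j,t}$ be the total weight of the complete walks of order at most $t$. Expand (\ref{eq:G}) until each walk is complete or first exceeds order $t$. This gives a finite identity $G_j=g_{j,t}+R_t$. The remainder $R_t$ sums, over walks of the second kind, the weight times the value of $G$ at the endpoint.

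Apply this identity at $\epsilon=1/b$. Since $G\geq1$, the walks of both kinds have total weight at most $2$ there. In particular,
\begin{equation}\label{eq:two}
g_{j,t}(1/b)\leq2\quad\text{for all }t.
\end{equation}
For $\epsilon<1/b$, (\ref{eq:walk}) now gives $R_t\leq2\phi^{t+1}/Z([j])\to0$. Hence $G_j$ is the total weight of all complete walks. One of these has order $0$ and weight $1$. By (\ref{eq:two}), the others have total weight at most $1$ at $1/b$. Using (\ref{eq:walk}) again,
\[
1\leq g_{j,t}\leq G_j\leq g_{j,t}+\phi^{t+1}\leq(1+\phi^{t+1})g_{j,t}.
\]
We may therefore take
\begin{align*}
\LB_{F,t}&=1-\textstyle\prod_jg_{j,t}^{-1},\\
\UB_{F,t}&=1-(1+\phi^{t+1})^{-n}\textstyle\prod_jg_{j,t}^{-1}.
\end{align*}
Their difference is at most $n\phi^{t+1}$.

{\it Running time.} By (\ref{eq:walk}) and (\ref{eq:two}), at most $2K^r$ complete walks have order $r$. Every walk extends to a complete walk of the same order, so at most $2(2+br)K^r$ walks have order $r$. By Lemma~\ref{lem:trim}, the moves that extend one of them without exceeding order $t$ can be listed in time $\Os(K^{t-r})$. Summing over $r\leq t$ and over $j$ gives $\Os(K^t)$.

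Finally, take $t+1=s+\lceil\ln(nK^s/\delta)/\ln(1/\phi_0)\rceil$. For $\epsilon\leq\epsilon_0$,
\[
n\phi^{t+1}\leq n(K\epsilon)^s\phi_0^{t+1-s}\leq\delta p_F,
\]
and $K^t\leq K^s(nK^s/\delta)^\alpha$. The value $s$ is found by increasing $t$ until some $\LB_{i,t}$ is nonzero.
\end{IEEEproof}

\subsection{MAP Decoding}

MAP decoding fails on bit $i$ when a codeword supported in $X$ is nonzero at $i$. It fails on the frame when $X$ supports a nonzero codeword.

\begin{corollary}
Theorems~\ref{thm:ber} and~\ref{thm:fer} and Corollaries~\ref{cor:order} and~\ref{cor:rel} hold for MAP decoding, with the modified trees below and with $s_i$ and $s$ defined by codeword supports.
\end{corollary}

\begin{IEEEproof}
Let $B$ be the set of ones read so far. After reading $x_i=1$, use Gaussian elimination to seek a vector $y$ supported in $B$ that has $y_i=1$ and satisfies all opened checks. Output $0$ if there is none, and output $1$ if $y$ is a codeword. Otherwise open a check violated by $y$ and repeat. Output $0$ is correct because the restriction to $B$ of any codeword supported in $X$ satisfies the opened checks.

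The opened rows, restricted to $B$, remain linearly independent, since $y$ satisfies the old rows and violates the new one. As $y\neq0$, at most $|B|-1$ checks precede any opening. A violated check meets $B$, so it costs at most $b$ queries. The tree is therefore paced.

For the FER, let $Z(U)$ be the probability that $X\cap U$ supports no nonzero codeword. After output $1$ for $v$, continue in the same way with nonzero vectors $y$ supported in $B\setminus\{v\}$. Reject if $y$ is a codeword, and accept if there is no $y$. The codeword found in the first stage satisfies all opened checks. Hence at most $|B|-1$ checks are opened, and accepting leaves are lean. At such a leaf, every codeword supported in $(X\cap U)\setminus\{v\}$ vanishes on $Q_\ell$, which gives (\ref{eq:rec}) as before. The remaining proofs are unchanged.
\end{IEEEproof}

\subsection{Erasure Probabilities Above $1/b$}

We return to iterative decoding. If a small probability of an incorrect bound is allowed, the Karp--Luby method \cite{KLM} covers the whole BER curve.

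\begin{proposition}\label{prop:rand}
For rational $\epsilon\in(0,1)$ and $\delta,\gamma\in(0,1/2)$, a number that lies in $[p_i,(1+\delta)p_i]$ with probability at least $1-\gamma$ can be computed in expected time $\Os(b^{s_i}\delta^{-2}\log(1/\gamma))$.
\end{proposition}

\begin{IEEEproof}
A {\it run} starts from $S=\{i\}$. Until $S$ is a stopping set, it takes the first check with exactly one neighbor in $S$ and adds one of its at most $b$ other neighbors. Searching the runs by length finds $s_i$ in time $\Os(b^{s_i})$. If $i\in\core(X)$, the {\it canonical} run of $X$ always adds the first available neighbor in $\core(X)$.

By the Chernoff bound, it suffices to sample a variable $Y\in[0,b^{s_i}p_i]$ with mean $p_i$, and to scale an empirical mean up slightly. If $\epsilon>1/b$, use the indicator of $i\in\core(X)$.

If $\epsilon\leq1/b$, generate a run by choosing uniformly among $b$ slots at each step, and put $Y=0$ if an empty slot is chosen. If the run ends with $|S|=k$, sample $X$ conditioned on $S\subseteq X$. Put $Y=b^{k-1}\epsilon^k$ if the run is canonical for $X$, and $Y=0$ otherwise. Each run contributes to $\EE\{Y\}$ exactly its probability of being canonical, so $\EE\{Y\}=p_i$. Since $k\geq s_i$ and $b\epsilon\leq1$, we have $Y\leq b^{s_i-1}p_i$.
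\end{IEEEproof}

Deterministic bounds behave differently. Let prP and prBPP denote the promise problems solvable in deterministic and in bounded-error randomized polynomial time.

\begin{theorem}[Sharpness of $1/b$]\label{thm:hard}
Fix $b\geq2$ and a rational $\epsilon\in(1/b,1)$. There exist $\eta>0$ and $d_v$ such that, for every $C\geq1$, there is an $s_0$ for which the following are equivalent.
\begin{itemize}
\item[(a)] $\mathrm{prP}=\mathrm{prBPP}$.
\item[(b)] A deterministic polynomial-time algorithm outputs a number in $[p_i,Cp_i+\eta]$ whenever check degrees are at most $b+1$, variable degrees are at most $d_v$, and $s_i\leq s_0$.
\item[(c)] A deterministic polynomial-time algorithm outputs a number in $[p_F,Cp_F+\eta]$ whenever check degrees are at most $b+1$ and $s\leq s_0$.
\end{itemize}
\end{theorem}

For comparison, take $C=1$ and any $\eta>0$. Then (b) holds unconditionally for $\epsilon\leq1/b$, by Theorem~\ref{thm:ber} with constant $t$. Likewise, (c) holds for $\epsilon<1/b$, by Theorem~\ref{thm:fer} with $t=\mathcal O(\log n)$. Statement (a) is widely conjectured, so Theorem~\ref{thm:hard} is a barrier and not an impossibility result. Proving (a) would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ \cite{IKW}.

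We reduce from the standard prBPP-complete problem. Given a circuit $\Gamma$ of size $N\geq2$, counting inputs, decide whether it accepts at least $2/3$ of its inputs (a yes-instance) or at most $1/3$ (a no-instance).

The first step adapts the reduction to monotone circuits of \cite{KKM}, using Berkowitz's pseudo-complements \cite{Ber}.

\begin{lemma}\label{lem:mono}
There is an absolute constant $a$ with the following property. Given $\Gamma$ and a rational $q\in(0,1/2]$, one can construct an AND/OR circuit $\Gamma'$ of size at most $(N/q)^a$, with fan-in two and with each node feeding at most two gates. On i.i.d.\ Bernoulli$(q)$ inputs, $\Gamma'$ accepts with probability at least $1-2^{-N}$ for a yes-instance, and at most $2^{-N}$ for a no-instance. The time is polynomial in $N$, $1/q$, and the bit length of $q$.
\end{lemma}

\begin{IEEEproof}
Let $y$ consist of $m=\lceil8N/q\rceil$ pairs of Bernoulli$(q)$ bits. Each pair is unequal with probability at least $q$. By the Chernoff bound, the event $\mathcal E$ that at least $N$ pairs are unequal has probability at least $1/2$. By dynamic programming, find $k$ with
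\[
\gamma:=\PP\{\mathcal E,\ |y|=k\}\geq1/(4m+2).
\]
Compute $\gamma$ and $\beta:=\PP\{|y|>k\}$ exactly. Note that $0<k<2m$.

Let $\Gamma_1$ output $0$ outside $\mathcal E$. On $\mathcal E$, let it run $\Gamma$ on the leading bits of the first unequal pairs. These bits are uniform given $\mathcal E$ and $|y|=k$.

The threshold function $\Th_k(y)=[\,|y|\geq k\,]$ has polynomial-size monotone circuits. Push the negations of $\Gamma_1$ to its inputs, and replace each $\neg y_j$ by $\Th_k$ of the other inputs. The resulting monotone circuit $\Gamma_2$ agrees with $\Gamma_1$ when $|y|=k$. Hence $\Th_{k+1}\vee(\Th_k\wedge\Gamma_2)$ accepts with probability $\beta+\gamma\PP\{\Gamma=1\}$.

Take $\lceil18N/\gamma^2\rceil$ copies on independent inputs, and accept if a fraction at least $\beta+\gamma/2$ of them accept. Hoeffding's inequality gives the error bound. The function is nonconstant, so constant gates can be eliminated. Copy gates $g\vee g$ reduce the fan-out.
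\end{IEEEproof}

We simulate $\Gamma'$ by a Tanner graph, using von Neumann's multiplexing \cite{vN} with expanders as in \cite{Pip}. The main task is to keep the decoder from passing information backwards through a gate.

A {\it cell} is a pair of variables joined by a check of degree two. Cells are created in sequence, in two ways.
\begin{itemize}
\item A {\it source} of length $L$ has variables $u_1,\ldots,u_{2L}$ and checks $\{u_j,u_{j+1}\}$. Its $L$ cells are the pairs $\{u_{2j-1},u_{2j}\}$. They are {\it on} if all $2L$ variables are erased.
\item An {\it amplifier} is a cell whose two variables are the roots of two complete $b$-ary trees of new variables. Each non-leaf variable has one check consisting of itself and its $b$ children. Each leaf $v$ {\it reads} one earlier cell $\{u,u'\}$ through a check $\{v,u,u'\}$. The amplifier is {\it on} if each tree has an erased path from its root to a leaf that reads an on cell.
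\end{itemize}
All check degrees are at most $b+1$.

\begin{lemma}\label{lem:cell}
If a cell is on, both its variables are in $\core(X)$. Otherwise neither is. Every nonempty stopping set contains a whole source.
\end{lemma}

\begin{IEEEproof}
Let $S$ consist of all fully erased sources, together with one witnessing path in each tree of each on amplifier. Checks of degree two and tree checks have zero or two neighbors in $S$. A reading check has at least two if the cell read is on, and none otherwise. So $S$ is an erased stopping set containing all on cells.

Conversely, a stopping set that meets a source contains it, and one that meets a cell contains both its variables. If it contains a tree variable, then it contains a path from that variable down to a leaf, and also the cell read by that leaf. Induction on the order of creation proves the remaining claims.
\end{IEEEproof}

\begin{lemma}\label{lem:amp}
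If $1/b<\epsilon<1$, there is $\kappa=\kappa(b,\epsilon)>0$ with the following property. For every $D\geq1$ there is a height $h$ such that any two nonempty lists of at most $2D$ earlier cells can be read by an amplifier of height $h$ that behaves as follows. Given all earlier variables, it is on with probability at least $\kappa$ if each list contains an on cell, and it is off otherwise.
\end{lemma}

\begin{IEEEproof}
The map $\Psi(y)=\epsilon(1-(1-y)^b)$ is increasing and strictly concave on $[0,1]$, with $\Psi(0)=0$, $\Psi'(0)>1$, and $\Psi(1)<1$. Its iterates from any positive point therefore converge to its unique positive fixed point $y^*$. Put $\kappa=(y^*/2)^2$.

Choose $h_0$ with $b^{h_0}\geq2D$. Assign one list to each tree, and let every subtree of height $h_0$ read all cells of that list. If the list contains an on cell, each such subtree has a suitable erased path with probability at least $\epsilon^{h_0+1}$. These subtrees are disjoint. Each further level thus applies $\Psi$ to this lower bound. Choose $h$ so that the bound reaches $y^*/2$. The two trees are independent given the earlier variables.
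\end{IEEEproof}

It is essential that $\kappa$ does not depend on $D$.

We also use a standard expander fact. For every $\theta\in(0,1)$ there is $D$ such that, for every perfect square $M$, one can construct in time polynomial in $M$ a $D$-regular multigraph on $[M]$ in which every set of at least $\theta M$ vertices has at least $3M/4$ neighbors. To obtain it, take a fixed power of the Margulis--Gabber--Galil graph whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\theta/2$, and apply the expander mixing lemma \cite{HLW}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Simulation shows that comparing $p_i$ or $p_F$ with a given threshold, under a constant promise gap, is in prBPP. Under (a), a constant number of such comparisons gives an estimate within $\eta/2$. Adding $\eta/2$ proves (b) and (c).

For the converse, take $\kappa$ from Lemma~\ref{lem:amp}, and put $\theta=\kappa/4$ and $\eta=\kappa^2/16$. Take $D$ from the expander fact, and then $h$ from Lemma~\ref{lem:amp}. Fix an integer $J$ with
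\[
\kappa J^2/16\geq a\ln(2\epsilon^{-2})+\ln4.
\]
Given $\Gamma$, let $L$ be the least perfect square with $L\geq\log_2N$ and $q:=\epsilon^{2L}\leq1/2$. Then $L=\mathcal O(\log N)$. Lemma~\ref{lem:mono} produces $\Gamma'$ in polynomial time, with size at most $(2\epsilon^{-2})^{aL}$. Put $M=J^2L$.

{\it Construction.} Represent each node of $\Gamma'$ by a {\it bundle} of cells indexed by $[M]$. An input uses a new source of length $L$, with each cell occupying $J^2$ positions. The input is true when the source is on, so the inputs are i.i.d.\ Bernoulli$(q)$.

A gate uses $M$ new amplifiers. For position $r$, form two lists from the two incoming bundles, using the positions adjacent to $r$ in the expander. For an AND gate, give these two lists to amplifier $r$. For an OR gate, give it their union twice.

Call a bundle {\it strong} if at least $\theta M$ positions are on. By induction, the bundle of a false node is entirely off. The bundle of a true input is strong. Suppose a gate is true and its true predecessors have strong bundles. Then at least $M/2$ of its amplifiers have an on cell in both lists. Given the earlier bundles, these are on independently, each with probability at least $\kappa$. By the Chernoff bound, the new bundle fails to be strong with probability at most $e^{-\kappa M/16}$. The probability that some true node lacks a strong bundle is therefore at most
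\[
(2\epsilon^{-2})^{aL}e^{-\kappa J^2L/16}\leq1/4.
\]

{\it The target bit.} Choose a constant $L_0$ with $C\epsilon^{2L_0}<\eta/2$. By padding $\Gamma$, assume $C2^{-N}<\eta/2$. For each $r\in[M]$, form a graph $H_r$ by adding one more source, of length $L_0$, and a {\it test} amplifier. Both lists of the test amplifier consist of position $r$ of the output bundle and one cell of the new source. Let $i$ be a variable of the test cell.

By Lemma~\ref{lem:cell}, $p_i$ is the probability that the test cell is on. The new source and two paths leading to it form a stopping set, so
\[
s_i\leq s_0:=2L_0+2(h+1).
\]
Each cell is read by at most $2DJ^2+1$ amplifiers, each having $2b^h$ leaves. The variable degrees are thus bounded by a constant $d_v$ depending only on $b$ and $\epsilon$.

For a no-instance, every $H_r$ has $p_i\leq2^{-N}+\epsilon^{2L_0}$, and hence $Cp_i+\eta<2\eta$. For a yes-instance, the output bundle is strong with probability at least $1-2^{-N}-1/4\geq1/2$. Some position $r$ is then on with probability at least $\theta/2$, and that $H_r$ has $p_i\geq\kappa\theta/2=2\eta$. Running the algorithm in (b) on all $H_r$ therefore decides the instance. This proves (b)$\Rightarrow$(a).

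{\it The FER.} For every source of $H_r$, add a check consisting of its first variable and the two test variables. A nonempty stopping set of the new graph is also one of $H_r$. It contains a source by Lemma~\ref{lem:cell}, and hence a test variable. Conversely, a stopping set of $H_r$ containing the test cell remains a stopping set. So the FER of the new graph equals $p_i$ in $H_r$, and its stopping distance is at most $s_0$. This proves (c)$\Rightarrow$(a).
\end{IEEEproof}

\section{Conclusion \& Future Directions}

For check degrees at most $d_c$ and $\epsilon\leq\epsilon_0<1/(d_c-1)$, the BER and FER of a finite code can be bracketed deterministically to any relative accuracy. The cost is polynomial apart from a factor singly exponential in $s_i$ or $s$. Extending this guarantee for iterative decoding past $1/(d_c-1)$ would derandomize promise-BPP.

The FER at $\epsilon=1/(d_c-1)$ is not settled here. In addition, the graphs in Theorem~\ref{thm:hard} are irregular and contain four-cycles, and those used for the FER have two variables of large degree. It remains to determine the corresponding threshold for regular codes of a given girth.

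\end{document}
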